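# The Price of Ignorance for a Single Dark Pool Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long it takes to execute *one* order of $V$ shares across $K$ dark pools when nothing is known about the pools in advance. The only data are the censored fills of the order itself, and each fill leaves fewer shares with which to explore. We compare the expected execution time with that of the best policy that knows the liquidity distributions, and determine the optimal ratio up to universal constants for every $K$, $V$ and target fraction of at least one half. For $V\ge K$, the ratio is $\Theta(\ln K)$ for completing the order and $(2+o(1))\ln K/\ln\ln K$ for executing half of it. In contrast, greedy allocation on the true distributions can be slower than optimal by a factor of order $\ln V$ with only two pools.

## 1 Introduction

We study multi-venue allocation from censored data when there is no training period. A trader holds an order of $V$ shares and has access to $K$ venues. At each step she divides the unexecuted shares among the venues, and each venue executes as many as its liquidity allows. She sees only the fills, so a complete fill gives only a lower bound on the liquidity. She wants to finish quickly.

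Ganchev, Kearns, Nevmyvaka and Vaughan (2009) introduced this feedback model as the *Dark Pool Problem*. Their learner receives a fresh order at every step and approaches the best one-step allocation after polynomially many steps. Their experiments also measure the *order half-life*, the number of resubmissions needed to execute more than half of an order. It is natural to ask how much the training buys. How much longer must the very first order take than it would if the distributions were known?

We call the best achievable ratio of these two expected times the *price of ignorance*. It is not obvious that it can be bounded in terms of $K$ alone. Fills may be arbitrarily rare, and the right allocation changes as the order shrinks. Moreover, a trader with ten shares left can test at most ten venues per step, and can never find out whether any of them would take eleven.

Our main result determines this price. Suppose the goal is to leave fewer than $\delta V$ shares, where $0<\delta\le 1/2$, and let $\lambda=\ln\min\{1/\delta,K,2V\}$. Up to universal constants, the price of ignorance is

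$$\Phi=\frac{\lambda K}{V}+\frac{\ln K}{\ln\left(1+(\ln K)/\lambda\right)}$$

(Theorems 2 and 3). The two cases of most interest are as follows.

| Goal | $V\ge K$ | $V\le K$ |
|---|---|---|
| Half-life | $(2+o(1))\ln K/\ln\ln K$ | $\Theta(K/V+\ln K/\ln\ln K)$ |
| Completion | $\Theta(\ln K)$ | $\Theta((K/V)\ln (2V))$ |

The algorithm has two phases. It first learns while exposing only a small part of the order at a time. It then picks one executed share uniformly at random and finishes by imitating the submission that executed that share. It never estimates a liquidity distribution.

### 1.1 Related Work

Ganchev et al. (2009) suggest the number of steps to completion as an alternative objective, and note that greedy allocation can be suboptimal for it. They prove no bounds for this objective or for the half-life.

The closest later work is by Agarwal, Bartlett and Dama (2010). For $T$ steps with exogenous volumes, they obtain regret $O(V\sqrt{T\ln K})$ with fractional shares and $O((VTK)^{2/3}(\ln K)^{1/3})$ with whole shares. Bounds of this form give no bounded ratio. If the best allocation fills a fraction $1/\tau$ per step, even the first is vacuous for about $\tau^2\ln K$ steps. Running their fractional algorithm at a constant learning rate would give an $O(\ln K)$ ratio for one halving, but repeating this for every halving costs a further factor $\ln V$. We remove that factor, handle whole shares, find the exact leading term for one halving, and prove matching lower bounds.

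Laruelle, Lehalle and Pagès (2011) study the long-run behavior of two routing procedures. One of them reinforces venues by executed volume, as our learning phase does. Recent work on censored budget allocation (Bachoc et al., 2025; Montanari et al., 2026) bounds regret when the budget is renewed at every step. Attia and Tandon (2017) distribute a fixed batch among workers of unknown speeds, but a worker's speed there does not depend on how much it is assigned. A ratio of the form $\ln n/\ln\ln n$ also arises in nonclairvoyant scheduling (Robert and Schabanel, 2007). We know of no earlier competitive analysis of a single dark pool order.

Several of our tools are standard. Lemma 2(a) is a drift bound in the style of Karp, Upfal and Wigderson (1988). Lemma 4 adapts the potential argument of Littlestone and Warmuth (1994). Lemma 7 rests on inverse probability weighting (Horvitz and Thompson, 1952), and Lemma 9 on the truncated second moment method.

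## 2 Preliminaries

Fix $K\ge2$, $V\ge1$ and $\delta\in(0,1/2]$. Let $X^t$ be the number of shares remaining at the start of step $t$, so $X^1=V$. A policy chooses nonnegative integers $v_i^t$ with $\sum_i v_i^t\le X^t$. Venue $i$ draws an integer liquidity $s_i^t\ge0$ from a fixed distribution $P_i$, independently across venues and steps. The policy observes the fills $r_i^t=\min\{s_i^t,v_i^t\}$. We write $r^t=\sum_i r_i^t$, so that $X^{t+1}=X^t-r^t$.

The *execution time* is $C=\min\{t:X^{t+1}<\delta V\}$. It is the half-life when $\delta=1/2$ and the completion time when $\delta=1/(2V)$. Let OPT be the infimum of $\mathrm E[C]$ over policies that know the $P_i$. A *blind* policy, possibly randomized, knows only $K$, $V$ and $\delta$. The price of ignorance is

$$\rho=\inf_{\text{blind policies}}\ \sup_{P_1,\dots,P_K}\ \frac{\mathrm E[C]}{\mathrm{OPT}},$$

where we exclude the instance in which all liquidities are always zero. Throughout,

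$$M=\min\{1/\delta,K,2V\}\ge2,\qquad \lambda=\ln M,\qquad \gamma=\frac{\ln K}{\lambda}\ge1 .$$

Thus $\Phi=\lambda K/V+\ln K/\ln(1+\gamma)$. The second term is at least $\lambda$, because $\ln(1+\gamma)\le\gamma$.

Let $T_i(s)=\Pr(s_i^t\ge s)$ and $g_i(u)=\mathrm E\min\{s_i^t,u\}$. The expected fill of an allocation $\vec v$ is $f(\vec v)=\sum_i g_i(v_i)$. Fix an allocation $\vec a$ of $V$ shares that maximizes $f$, and set

$$\tau=V/f(\vec a).$$

We often use the following form of Wald's identity. If $h^t,u^t\ge0$ are determined before the liquidities of step $t$ are drawn, then conditioning term by term gives

$$\mathrm E\sum_t h^t\min\{s_i^t,u^t\}=\mathrm E\sum_t h^t g_i(u^t).\tag{1}$$

**Lemma 1** *We have $\mathrm{OPT}\ge\tau/2$. For completion, $\mathrm{OPT}\ge\tau$.*

**Proof:** By (1), the expected volume executed by time $C$ is at most $f(\vec a)\mathrm E[C]$. If $\mathrm E[C]$ is finite, this volume is at least $V/2$, and it equals $V$ for completion. ∎

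**Lemma 2** *Suppose $x$ shares remain.*

*(a) For $0<z\le x$, every continuation satisfies $\sum_{t:X^t\ge z}r^t/X^t\le1+\ln(x/z)$. If each such step has conditional expected fill at least $\theta X^t$, then the expected number of such steps is at most $(1+\ln(x/z))/\theta$.*

*(b) If $x\le u$, then repeatedly sending all remaining shares to venue $i$ completes the order in expected time at most $2u/g_i(u)$.*

**Proof:** (a) On steps with $X^{t+1}\ge z$, use $r^t/X^t\le\ln(X^t/X^{t+1})$ and telescope. At most one other step contributes, and it contributes at most 1. Taking expectations gives the second claim.

(b) Before the last step, $\min\{s_i^t,u\}=r_i^t$. The sum of $\min\{s_i^t,u\}$ over the run is therefore at most $x+u\le2u$. Apply (1). ∎

Finally, we need a way to shrink an allocation. Let $\vec v$ have at most $n$ shares, and let $x\le n$. Take $n$ tickets, label $v_i$ of them with $i$ for each venue $i$, and leave the rest blank. The *thinning of $\vec v$ from $n$ to $x$* draws $x$ tickets without replacement and sends one share to the venue named on each labeled ticket drawn.

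**Lemma 3** *This thinning has expected fill at least $(x/n)f(\vec v)$.*

**Proof:** Suppose $v_i>0$ and venue $i$ receives $v_i'\le v_i$ shares. By concavity, $g_i(v_i')\ge(v_i'/v_i)g_i(v_i)$. Also $\mathrm E[v_i']=xv_i/n$. ∎

## 3 Greedy Resubmission Can Be Slow

The "ideal" baseline of Ganchev et al. (2009) knows the distributions and allocates each share to the venue where it is most likely to execute. They show that this maximizes the one-step expected fill. Here we show why our benchmark has to be OPT instead.

**Theorem 1** *Greedy allocation of the remaining shares completes the order in expected time at most $(1+\ln V)\,\mathrm{OPT}$. For every $V$ there is a two-venue instance on which it needs at least $\frac12(\log_2V)\,\mathrm{OPT}$.*

**Proof:** By Lemma 3 applied to $\vec a$, the greedy expected fill is at least $X^t/\tau$. The upper bound follows from Lemma 1 and Lemma 2(a) with $z=1$.

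For the lower bound, let each liquidity be 0 with probability $1-p$ and otherwise uniform on $\{1,\dots,B\}$, where $B>V$. The two tails are equal and strictly decreasing on this range, so greedy allocation splits the remaining shares as evenly as possible. Call a step *active* if some venue has positive liquidity. If only one venue does, then $x$ shares become at least $\lfloor x/2\rfloor$.

Let $h=\lfloor\log_2V\rfloor+1$. With probability at least $1-hp$, only one venue has liquidity in each of the first $h$ active steps, and then completion requires at least $h$ active steps. This event is independent of when the active steps occur. Hence $\mathrm E[C]\ge(1-hp)h/(2p)$.

Sending everything to one venue gives $\mathrm{OPT}\le1/T_1(V)$, which tends to $1/p$ as $B\to\infty$. Since $h>\log_2V$, it suffices to take $p$ small and $B$ large. ∎

## 4 Single-Order Algorithm

We now give a blind policy with ratio $O(\Phi)$. Its first phase, *Learn*, submits at most $2y$ shares per step. Up to $y$ of them follow a weight vector that rewards executed volume. Up to $y$ more are *probes*, which go to the venues with the best optimistic record of executing anything at all.

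**Algorithm 1**: Subroutine *Learn*.

```
Input: integer working volume y ≥ 1, rate β > 0
k ← min{y, K};  b ← ⌊y/k⌋
w_i ← 1/K,  N_i ← 0,  D_i ← 0  for every venue i
while at least 2y shares remain do
    % Allocation
    S ← the k venues with the largest scores (D_i + 1)/(N_i + 1)
    submit v_i = ⌊y w_i⌋ + b·I[i ∈ S] to each venue i
    observe the fills r_i, and let r be their sum
    % Update
    for i ∈ S:  N_i ← N_i + 1;  D_i ← D_i + I[r_i > 0]
    for all i:  w_i ← (w_i + β r_i/y) / (1 + β r/y)
end
```

The weights always sum to 1 and $kb\le y$, so the allocation is feasible. We also have $b\ge y/(2k)$. Every nonzero submission has size at least $b$, since either $b=1$ or all venues are probed. Let $H$ be the number of steps that *Learn* takes.

**Algorithm 2**: Learning followed by replay.

```
Input: K, δ, and V ≥ 24
run Learn with y = ⌊V/(6λ)⌋ and β = γ
pick one executed share uniformly at random
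let σ be the step and J the venue at which it was executed
while at least b shares remain do
    submit a fresh thinning of v^σ from 2y to the remaining volume
end
send all remaining shares to J at every further step
```

The analysis has four parts.

**Step 1:** No venue can fill its whole submission on many probes, since its weight would exceed 1.

**Step 2:** A venue that often has liquidity is seldom left unprobed.

**Step 3:** These are the only two ways in which liquidity can be missed, so *Learn* ends quickly.

**Step 4:** The submission behind a random executed share is, in a harmonic-mean sense, as efficient as *Learn* was on average. Since *Learn* exposed only about a $1/\lambda$ fraction of the order, this efficiency pays for the $O(\lambda)$ halvings that remain.

### 4.1 Censoring and Probing

**Lemma 4 (Censoring Lemma)** *On every run of* Learn *and for every venue $i$, the number of steps with $i\in S$ and $r_i=v_i$ is at most*

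$$L=\frac{\ln K+\beta V/y}{\ln(1+\beta)}.$$

**Proof:** On such a step $r_i=v_i\ge yw_i$, so the numerator of the update is at least $(1+\beta)w_i$. On any other step it is at least $w_i$. The product of all the denominators is at most $\exp(\beta\sum_tr^t/y)\le e^{\beta V/y}$. After $n$ such steps, therefore, $1\ge w_i\ge K^{-1}(1+\beta)^ne^{-\beta V/y}$. ∎

**Lemma 5 (Probing Lemma)** *If $T_i(1)>0$, the expected number of steps of* Learn *with $i\notin S$ is at most $3(K+V)/(yT_i(1))$.*

**Proof:** There are no such steps if $k=K$, so assume $k=y$. Let $p=T_i(1)$. A probe succeeds exactly when the liquidity is positive, and it is chosen before the liquidity is drawn. The successive probes of $i$, continued with fresh coins after the run ends, are therefore independent trials with success probability $p$.

Let $G_1,G_2,\dots$ be the geometric waiting times for the successive successes, and let

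$$Z=\sup_{j\ge1}\frac{G_1+\dots+G_j}{j}.$$

These averages form a reversed martingale. Doob's $L^2$ maximal inequality gives $\mathrm E[Z]\le2\sqrt{\mathrm E[G_1^2]}\le3/p$. At any moment, success number $D_i+1$ has yet to occur, so

$$N_i+1\le G_1+\dots+G_{D_i+1}\le Z(D_i+1).$$

Thus the score of $i$ never falls below $1/Z$. Every step that skips $i$ makes $y$ probes at scores of at least $1/Z$.

Let $D_j^*$ be the final value of $D_j$. The $n$th probe of venue $j$ is made at score at most $(D_j^*+1)/n$, so at most $Z(D_j^*+1)$ of its probes are made at score at least $1/Z$. Every success executes a share, so $\sum_j(D_j^*+1)\le V+K$. Hence at most $Z(K+V)/y$ steps skip $i$. ∎

### 4.2 Learning and Replay Lemmas

**Lemma 6 (Learning Lemma)** $\ \mathrm E[H]\le\tau\left(1+L+3(K+V)/y\right)$.

**Proof:** If $r_i^t<v_i^t$, then $r_i^t=s_i^t$. So in all cases

$$\min\{s_i^t,a_i\}\le r_i^t+a_i\,\mathrm I[r_i^t=v_i^t].$$

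Sum over all steps of *Learn* and all venues probed at those steps. By Lemma 4, the right side sums to at most $V+VL$. By (1),

$$\sum_ig_i(a_i)\,\mathrm E[\text{number of steps with }i\in S]\le V(1+L).\tag{2}$$

Since $g_i(a_i)\le a_iT_i(1)$, Lemma 5 gives

$$\sum_ig_i(a_i)\,\mathrm E[\text{number of steps with }i\notin S]\le3V(K+V)/y.$$

The two left sides add up to $f(\vec a)\mathrm E[H]$. ∎

We cannot simply keep learning as the order runs out, because the term $(K+V)/y$ grows as $y$ shrinks. The next lemma lets us commit instead. It needs no concentration, and holds even if *Learn* saw only a few fills.

**Lemma 7 (Replay Lemma)** *Let $y\le V/4$. Let $\sigma$ and $J$ be the step and venue of a uniformly random share executed by* Learn. *Then*

$$\mathrm E\left[\frac{2y}{f(\vec v^{\,\sigma})}\right]\le\frac{4y}{V}\mathrm E[H]\qquad\text{and}\qquad\mathrm E\left[\frac{v_J^\sigma}{g_J(v_J^\sigma)}\right]\le\frac{4y}{V}\mathrm E[H].$$

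**Proof:** *Learn* executes more than $V-2y\ge V/2$ shares. Given its run, the probability that $(\sigma,J)=(t,i)$ is therefore at most $2r_i^t/V$. The two expectations are at most

$$\frac2V\,\mathrm E\sum_{t\le H}r^t\frac{2y}{f(\vec v^{\,t})}\qquad\text{and}\qquad\frac2V\,\mathrm E\sum_{t\le H}\sum_ir_i^t\frac{v_i^t}{g_i(v_i^t)}.$$

We omit terms with zero denominator, since their fills are almost surely zero. By (1), we may replace each fill by its conditional mean, which cancels the denominator. Each step then contributes at most $2y$ to either sum. ∎

### 4.3 Combining the Two Phases

**Theorem 2 (Main Upper Bound)** *For all $K$, $V$ and $\delta$, there is a blind policy with $\mathrm E[C]=O(\Phi\tau)$ on every instance. In particular, $\rho=O(\Phi)$.*

**Proof:** If $V<24$, send one share to a uniformly random venue at each step. Since $f(\vec a)\le V\max_iT_i(1)$, the share executes with probability at least $1/(K\tau)$. So $\mathrm E[C]\le VK\tau=O(\Phi\tau)$.

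If $V\ge24$, use Algorithm 2. Here $4\le6\lambda\le6\ln(2V)\le V$, so $y\ge1$ and $V/(12\lambda)\le y\le V/4$. Lemma 6 gives

$$\mathrm E[H]\le\tau\left(1+\frac{13\ln K}{\ln(1+\gamma)}+36\lambda+\frac{36\lambda K}{V}\right)=O(\Phi\tau).$$

Now condition on the run of *Learn* and on $(\sigma,J)$. Thinning starts with fewer than $2y$ shares. A thinning step counts toward $C$ only if at least $z=\max\{b,\delta V\}$ shares remain, and

$$2y/z\le\min\{4k,1/\delta\}\le4M.$$

By Lemmas 3 and 2(a), the expected number of such steps is at most $(1+\ln(4M))\cdot2y/f(\vec v^{\,\sigma})$.

The last stage starts with fewer than $b\le v_J^\sigma$ shares. By Lemma 2(b), its expected length is at most $2v_J^\sigma/g_J(v_J^\sigma)$.

Averaging with Lemma 7, the expected time spent after *Learn* is at most

$$(3+\ln4+\lambda)\frac{4y}{V}\mathrm E[H]\le\frac{2(3+\ln4+\lambda)}{3\lambda}\mathrm E[H]\le5\,\mathrm E[H].$$

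Thus $\mathrm E[C]\le6\,\mathrm E[H]$. Lemma 1 gives the bound on $\rho$. ∎

We make two remarks on the model. First, the proof never uses independence between venues, so the liquidities within a step may be arbitrarily dependent.

Second, we let the trader hold shares back, as Agarwal et al. (2010) do, but the theorem does not depend on this. If all shares must be submitted, add the surplus to venue 1, and give *Learn* the fills that its own submissions would have received. Lemmas 4–6 are unchanged. If those fills total at least $V/4$, replay one of them, losing a factor 2 in Lemma 7. Otherwise venue 1 has executed at least $V/4$ shares, an event of probability at most $4g_1(V)\mathrm E[H]/V$. In that case send everything to venue 1, which by Lemma 2(b) adds at most $8\,\mathrm E[H]$ to the expected time.

## 5 Matching Lower Bounds

Our lower bounds hide a good venue among decoys. In the *decoy instance*, every venue has liquidity $c$ with probability $q$ and 0 otherwise, where $1\le c\le V$ and $0<q<1$. We write $\Pr_0$ and $\mathrm E_0$ for this instance.

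In the *planted instance*, a uniformly random venue $I$ instead has liquidity $V$ with probability $p$ and 0 otherwise. For every value of $I$ we have $\mathrm{OPT}\le1/p$. So if every blind policy has $\Pr(C>n)\ge\alpha$ on the planted instance, then

$$\rho\ge\alpha p(n+1).\tag{3}$$

### 5.1 Decoy and Planting Lemmas

We first show that the decoys alone cannot absorb the order quickly.

**Lemma 8 (Decoy Lemma)** *The following hold for every policy.*

*(a) $\Pr_0(X^{n+1}=0)\le\exp(-(V/c)(1-q)^n)$.*

*(b) If $2\le m\le1/\delta$, $c\le2V/m$, $q\le1/2$ and $qn\le(\ln m)/8$, then $\Pr_0(C>n)\ge1/15$.*

**Proof:** Fix $\zeta\in(0,1)$ and let $\zeta'=q+(1-q)\zeta$. Given the past and the allocation at step $t$, put $e_i=\min\{v_i^t,c\}/c\in[0,1]$ and $e_0=X^t/c-\sum_ie_i\ge0$. The conditional mean of $\zeta^{X^{t+1}/c}$ is

$$\zeta^{e_0}\prod_{i=1}^K\left(q+(1-q)\zeta^{e_i}\right)\le(\zeta')^{X^t/c}.$$

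The inequality uses $\zeta\le\zeta'$ and the concavity of $u\mapsto u^{e_i}$. Since $1-\zeta'=(1-q)(1-\zeta)$, iterating gives

$$\mathrm E_0\left[\zeta^{X^{n+1}/c}\right]\le\exp\left(-(V/c)(1-q)^n(1-\zeta)\right).$$

Letting $\zeta\to0$ proves (a).

For (b), take $\zeta=1/2$ and note that $(1-q)^n\ge e^{-2qn}\ge m^{-1/4}$. If $C\le n$, then $X^{n+1}<V/m$. By Markov's inequality,

$$\Pr\nolimits_0(C\le n)\le\exp\left(-\frac{V}{cm}\left(\frac{m^{3/4}}2-\ln2\right)\right)\le e^{-1/14}\le\frac{14}{15}.$$

∎

A policy can recognize the planted venue by how often it fills, or by sending it more than $c$ shares. The next lemma limits both methods. Let $\xi$ be the $K\times n$ array of bits recording which venues have positive liquidity in the first $n$ steps. Let $\mu$ and $\nu$ be the laws of a decoy row and of the planted row, and let $\ell=\nu/\mu$.

**Lemma 9 (Planting Lemma)** *Suppose $\nu(\ell>\Lambda)\le\eta$. Then the decoy and planted laws of $\xi$ are within total variation distance $\eta+\sqrt{\Lambda/K}$. Moreover, every blind policy satisfies*

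$$\Pr(C>n)\ge\Pr\nolimits_0(C>n)-2\eta-\sqrt{\frac\Lambda K}-\frac{nV\Lambda}{(c+1)K}.$$

**Proof:** We have $\Pr(I=i,\xi)=\ell(\xi_i)\Pr_0(\xi)/K$. Under $\mu$, the truncation $\ell'=\ell\cdot\mathrm I[\ell\le\Lambda]$ has mean at least $1-\eta$ and variance at most $\Lambda$. The total variation distance is therefore

$$\mathrm E_0\Big(1-\frac1K\sum_i\ell(\xi_i)\Big)^+\le\mathrm E_0\Big(1-\frac1K\sum_i\ell'(\xi_i)\Big)^+\le\eta+\sqrt{\Lambda/K}.$$

Define a *shadow run* by giving the policy the liquidities $c\,\xi_{i,t}$ at all venues, including $I$. This run depends only on $\xi$ and the policy's random seed. So it has $C>n$ with probability at least $\Pr_0(C>n)-\eta-\sqrt{\Lambda/K}$.

Let $A$ be the set of venues that receive a submission larger than $c$ during the first $n$ steps of the shadow run. Then $|A|\le nV/(c+1)$, and

$$\Pr(I\in A)\le\eta+\frac1K\,\mathrm E_0\sum_{i\in A}\ell'(\xi_i)\le\eta+\frac{nV\Lambda}{(c+1)K}.$$

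When $I\notin A$, the true run and the shadow run agree for $n$ steps. ∎

### 5.2 Both Terms Are Necessary

**Theorem 3 (Main Lower Bound)** *For all $K$, $V$ and $\delta$, we have $\rho=\Omega(\Phi)$.*

**Proof:** We treat the two terms of $\Phi$ separately, taking $p=1$ for both.

*The term $\ln K/\ln(1+\gamma)$.* This term is at most $\log_2K$, and $\rho\ge1$, so we may assume that $K$ exceeds a large constant. Set

$$m=\min\{M,K^{1/4}\},\qquad c=\left\lfloor \frac{2V}m\right\rfloor,\qquad q=\frac1{32\gamma},\qquad n=\left\lfloor\frac{\ln K}{2\ln(32\gamma)}\right\rfloor.$$

Then $2\le m\le2V$, so $1\le c\le V$. Also $qn\le\lambda/32\le(\ln m)/8$, so Lemma 8(b) applies.

We have $\ell\le q^{-n}\le\sqrt K$ and $V/(c+1)\le K^{1/4}$. Lemma 9 with $\Lambda=\sqrt K$ and $\eta=0$ gives

$$\Pr(C>n)\ge\frac1{15}-(n+1)K^{-1/4}\ge\frac1{30}.$$

Since $32\gamma\le(1+\gamma)^5$, inequality (3) yields $\rho\ge\ln K/(300\ln(1+\gamma))$.

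*The term $\lambda K/V$.* If $K<60V$, this term is at most 60 times the previous one. Otherwise take $c=1$, $q=30V/K$ and $n=\lfloor\lambda/(8q)\rfloor$. Lemma 8(b) with $m=M$ gives $\Pr_0(C>n)\ge1/15$.

In the decoy instance, each nonzero submission executes one share with probability $q$. By (1), the expected number of nonzero submissions in the entire run is at most $V/q=K/30$. An independently chosen venue $I$ therefore ever receives one with probability at most $1/30$. Until it does, planting at $I$ leaves the run unchanged. Hence $\Pr(C>n)\ge1/30$, and (3) gives $\rho\ge\lambda K/(7200V)$. ∎

## 6 Leading Constants for Large Orders

The planted venue above always has liquidity. We get sharper bounds by making every venue empty most of the time. This is also the regime of the data in Ganchev et al. (2009), where 84% of submissions received no fill.

**Theorem 4** *The following hold as $K\to\infty$, uniformly over $V\ge K$.*

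*(a) For the half-life, $\rho=(2+o(1))\ln K/\ln\ln K$.*

*(b) For completion, $\rho\ge(1-o(1))\log_2K$. If $V\ge K^3$, then also $\rho\le(e+o(1))\ln K$.*

**Proof:** Write $\kappa=\ln K/\ln\ln K$.

*Upper bound in (a).* Run *Learn* with $y=\lfloor V/4\rfloor\ge V/5$ and $\beta=\kappa$. Then $C\le H$, $L=(1+o(1))\kappa$ and $3(K+V)/y\le30$. Lemma 6 gives $\mathrm E[H]\le(1+o(1))\kappa\tau$, and Lemma 1 gives $\tau\le2\,\mathrm{OPT}$.

*Lower bound in (a).* Fix a small $\epsilon>0$. Take $c=V$, $q=1/\ln K$, $p=\epsilon$ and $n=\lfloor(1-\epsilon)\kappa/p\rfloor$. Split the venues into two groups of nearly equal size, and plant one venue in each independently.

With probability $1-o(1)$, a planted row has at most $(1+\epsilon)np\le(1-\epsilon^2)\kappa$ ones. Each one multiplies $\ell$ by $p/q\le\ln K$, and each zero multiplies it by less than 1. So we may take $\Lambda=K^{1-\epsilon^2}$ and $\eta=o(1)$. By Lemma 9 applied to each group, the liquidities in the first $n$ steps are within total variation $o(1)$ of those in the decoy instance.

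In the decoy instance each step has expected fill at most $qV$, so $\Pr_0(C\le n)\le2nq=o(1)$. Every blind policy therefore has $\mathrm E[C]\ge(1-o(1))n$, averaged over the planted pair.

An informed policy can begin by sending one share to every venue. With probability $1-o(1)$, this leaves $x\le V-2$ shares. It then sends $\lfloor x/2\rfloor$ shares to each planted venue until one of them fills, which leaves at most $\lceil x/2\rceil<V/2$. In the exceptional case it sends everything to one planted venue. Hence $\mathrm{OPT}\le1+1/(2p-p^2)+o(1)$, and

$$\rho\ge(1-o(1))\frac{(1-\epsilon)\kappa}{\epsilon+1/(2-\epsilon)}.$$

Now let $\epsilon\to0$.

*Lower bound in (b).* Fix a small $\epsilon>0$, and plant one venue with $q=\epsilon$ and $p=2\epsilon$. Let

$$d=p\ln\frac pq+(1-p)\ln\frac{1-p}{1-q},\qquad \Delta=d+\ln\frac1{1-q}=p\ln2+O(\epsilon^2).$$

Choose

$$n=\left\lfloor\frac{(1-\epsilon)\ln K}{\Delta}\right\rfloor,\qquad c=\left\lfloor\frac{V(1-q)^n}{\ln K}\right\rfloor,\qquad\Lambda=e^{nd}K^{\epsilon/2}.$$

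Since $V(1-q)^n\ge K^\epsilon$, we have $c\ge1$ for large $K$. Lemma 8(a) gives $\Pr_0(C\le n)\le1/K$.

Under $\nu$, the variable $\ln\ell$ is a sum of $n=\Theta(\ln K)$ independent, identically distributed terms of mean $d$. The law of large numbers gives $\nu(\ell>\Lambda)=o(1)$. Moreover,

$$\frac\Lambda K\le K^{-\epsilon/2},\qquad\frac{nV\Lambda}{(c+1)K}\le n(\ln K)\,e^{n\Delta}K^{\epsilon/2-1}\le n(\ln K)K^{-\epsilon/2}.$$

So $\Pr(C>n)=1-o(1)$ by Lemma 9. By (3), $\rho\ge(1-\epsilon-o(1))(p/\Delta)\ln K$. As $\epsilon\to0$, we have $p/\Delta\to1/\ln2$.

*Upper bound in (b).* Run *Learn* as in (a), which takes expected time $o(\tau\ln K)$, and draw $(\sigma,J)$ as in Lemma 7. Here $b\ge V/(10K)\ge K^2/10$.

In place of thinning, reset the weights to $1/K$ and do the following while $X^t\ge b$. Put $y^t=X^t-K$, submit $\lfloor y^tw_i\rfloor+1$ shares to every venue $i$, and update the weights as in *Learn* with $y=y^t$ and $\beta=e-1$. By Lemma 2(a), over this stage

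$$\sum_t\frac{r^t}{y^t}\le\frac{1+\ln(10K)}{1-10/K}=(1+o(1))\ln K.$$

Every submission is at least $y^tw_i$. The proof of Lemma 4 thus shows that each venue fills its whole submission at most

$$\ln K+(e-1)\sum_t r^t/y^t\le(e+o(1))\ln K$$

times. The derivation of (2), with every venue probed at every step, then bounds the expected length of this stage by $(e+o(1))\tau\ln K$.

Finally, send all remaining shares to $J$. By Lemmas 2(b) and 7, this takes expected time at most $2\,\mathrm E[H]=o(\tau\ln K)$. Lemma 1 completes the proof. ∎

We have not determined the leading constant for completion, which Theorem 4 places between $1/\ln2\approx1.44$ and $e\approx2.72$ for $V\ge K^3$. We have also not optimized the constants in Theorems 2 and 3 or tested the algorithm on trading data.
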